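# Incentive Coordination for Well-Conditioned Convex Optimal Control: Subproblem Length, Worst-Case Round Complexity, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Incentive coordination splits an optimal control problem into $M$ subproblems of $T$ stages and tunes prices on their terminal states. We ask how short the subproblems may be if the prices are to be found quickly. We consider unconstrained problems whose stage costs, as functions of two consecutive states, have Hessians between $\mu I$ and $LI$. The answer depends on an explicit number $\theta$. If $\theta<1$, a randomized gradient method reaches relative accuracy $\epsilon$ in $O(\ln(1/\epsilon))$ rounds, whatever $M$ and the state dimension. If $\theta>1$, every method that sees only values and gradients of the high-level cost needs $\Omega(\theta^M\ln(1/\epsilon))$ rounds in the worst case over all state dimensions. For quadratic costs this order is exact. With linear incentives and large $\kappa=L/\mu$, the threshold lies at $T\sim\frac14\sqrt\kappa\ln\kappa$. The same threshold governs deterministic coordinators that see the whole trajectory and all cost derivatives along it. At a small fixed accuracy, their worst-case number of rounds is bounded if $\theta<1$, and is linear in $M$ up to a logarithm if $\theta>1$.**

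## I. Introduction

A long horizon optimal control problem can be cut along the time axis into short subproblems. In the incentive coordination scheme of Chang, Jin, Luh, and Miao [1], each subproblem starts where its predecessor stopped and pays a linear price for its own terminal state. A high level chooses the prices. For strictly convex problems, [1] shows that the high-level problem is equivalent to the original one and has no spurious local minimum, although it may be nonconvex. These conclusions hold for every subproblem length, which suggests choosing that length for the convenience of the low level alone. In this paper we show that there is a critical length, below which the high-level problem can be exponentially harder than the original one, and we determine it exactly.

To our knowledge, no bound on the number of coordination rounds was known for this scheme. Target coordination [2] and mixed coordination [3] differ from it in that the high level assigns the initial states. Quadratic incentives were used for nonconvex problems in [4]. Later work proves convergence of overlapping decompositions for sufficiently large overlap [5], [6], and guarantees for predictive control with sufficiently long windows [7]. These are sufficient conditions based on decay of sensitivity, a phenomenon familiar from inverses of band matrices [8].

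The closest phenomenon appears in [9], where the stability of a recursion is shown to determine the conditioning of an associated least-squares problem. Poor conditioning alone does not give a lower bound for all algorithms, since they may exploit the structure of the problem. Such bounds are known for unstructured quadratics [10]–[12]. Our main construction embeds an arbitrary quadratic with exponentially large condition number in the high-level problem, using only well-conditioned stages. It works for every subproblem length below the critical one.

Section II gives the model. Section III states the results and proves the lower bounds. Section IV presents the algorithms, and Section V discusses the scope of the results.

## II. Problem Statement

Let $N=MT$ with $M\ge2$, and consider

$$(P):\quad \min\ g_N(x_N)+\sum_{i=0}^{N-1}g_i(x_i,u_i),\qquad x_{i+1}=A_ix_i+B_iu_i, \tag{2.1}$$

with $x_0\in R^n$ given. Define the reduced stage costs

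$$\ell_{i+1}(x,x')=\min\{g_i(x,u): A_ix+B_iu=x'\}.$$

Fix $0<\mu<L$. We assume the following throughout.

**(A)** Each $\ell_i$ is finite and $C^2$ on $R^{2n}$, with $\mu I\preceq\nabla^2\ell_i\preceq LI$. The function $g_N$ is convex and $C^2$.

Finiteness requires controllability in one stage. For a system controllable in several steps, those steps can first be grouped into one stage, as in [7]. Every sequence $\ell_i$ allowed by (A) occurs with $A_i=0$ and $B_i=I$, so examples may be specified by their reduced costs.

Subproblem $(P-j)$ starts from the terminal state of $(P-(j-1))$, or from $x_0$ if $j=1$. It minimizes the sum of its $T$ stage costs and a terminal term. That term is $g_N$ for $j=M$, and otherwise it is

$$I_j(x_{jT})=p_j^\top x_{jT}+\tfrac\sigma2|x_{jT}|^2. \tag{2.2}$$

The weight $\sigma\ge0$ is fixed in advance, and $\sigma=0$ is the scheme of [1]. Let $J^H(p)$ be the cost (2.1) of the resulting trajectory. The high-level problem is

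$$(P-H):\quad \min_{p=(p_1,\dots,p_{M-1})}J^H(p).$$

Write $f=J^H-\min J^H$. For $0<\epsilon\le\frac12$, call $p$ an *$\epsilon$-solution* if $f(p)\le\epsilon f(0)$.

A coordinator knows $\mu,L,T,\sigma,M,n,\epsilon$ and has unlimited computing power. In one *round* it posts a vector $p$ and receives a report. After its last round it outputs a price vector. We consider two kinds of report.

- A *first-order coordinator* receives $J^H(p)$ and $\nabla J^H(p)$. It may be randomized, and must output an $\epsilon$-solution with probability at least $1/2$.
- An *informed coordinator* receives the trajectory, together with the values and all existing derivatives of the $\ell_i$ and $g_N$ along it. It is deterministic and must output an $\epsilon$-solution. Its report determines all the quantities passed to the high level in [1, (4.5)].

Let $K$ be the least positive number of rounds that suffices for first-order coordinators on all problems satisfying (A), in every dimension $n$. Define $K_{\rm quad}$ in the same way for problems with quadratic $\ell_i$ and $g_N$, and $K_{\rm inf}$ for informed coordinators.

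Finally, put

$$c=\frac{L+\mu}2,\quad r=\frac{L-\mu}2,\quad s=\sqrt{\mu L},\quad \rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},$$

$$\theta=\frac{r\rho^{T-1}}{\sqrt{(\mu+\sigma)(L+\sigma)}},\qquad \Gamma=1+\theta+\dots+\theta^{M-2}. \tag{2.3}$$

Constants hidden in $O,\Omega,\Theta$ depend only on $\mu,L,T,\sigma$.

## III. The Critical Subproblem Length

The two main results are as follows.

*Theorem 1:* Under (A), first-order coordination has the following worst-case complexity over all state dimensions.

a) $K=O(\Gamma^{14}\ln(1/\epsilon))$. This bound is independent of $M$ if $\theta<1$ and polynomial in $M$ if $\theta=1$.

b) If $\theta>1$, then $K\ge K_{\rm quad}=\Theta(\theta^M\ln(1/\epsilon))$.

*Theorem 2:* Under (A), deterministic informed coordination has the following worst-case complexity.

a) $K_{\rm inf}=O(\ln(1/\epsilon))$ if $\theta<1$, and $K_{\rm inf}=O(M\ln(1/\epsilon))$ for every $\theta$.

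b) If $\theta>1$ and $\epsilon\le\mu/(32L)$, then $K_{\rm inf}=\Omega(M/\ln M)$. This bound already holds for $n=1$.

For linear incentives, with $\kappa=L/\mu$, the condition $\theta<1$ reads

$$T>T^*=1+\frac{\ln\big((\kappa-1)/(2\sqrt\kappa)\big)}{\ln(1/\rho)}, \tag{3.1}$$

and $T^*\sim\frac14\sqrt\kappa\ln\kappa$ as $\kappa\to\infty$. For a prescribed $T$, the same condition reads

$$\sigma>r\sqrt{1+\rho^{2T-2}}-c. \tag{3.2}$$

*Proof:* We proceed through a series of lemmas. Lemmas 6 and 7 give the two parts b). Lemmas 8 and 9 in Section IV give the two parts a).

We begin with an inequality for the linearized optimality conditions of one subproblem.

*Lemma 1:* Let $H_1,\dots,H_T$ be symmetric matrices with spectra in $[\mu,L]$. Suppose that vectors $z_i,q_i\in R^n$ satisfy

$$H_i\begin{bmatrix}z_{i-1}\\ z_i\end{bmatrix}=\begin{bmatrix}-q_{i-1}\\ q_i\end{bmatrix},\qquad i=1,\dots,T. \tag{3.3}$$

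Then $e=q_T+\sigma z_T$ satisfies

$$2(c+\sigma)\,e^\top z_T\ge|e|^2+(\mu+\sigma)(L+\sigma)\big(|z_T|^2-\theta^2|z_0|^2\big). \tag{3.4}$$

*Proof:* Put $E_i=|q_i-cz_i|^2-r^2|z_i|^2$. Since $\|H_i-cI\|\le r$,

$$\begin{aligned}E_i&\le r^2|z_{i-1}|^2-|q_{i-1}+cz_{i-1}|^2\\&=\rho^2E_{i-1}-(1+\rho^2)|q_{i-1}+sz_{i-1}|^2.\end{aligned} \tag{3.5}$$

The equality follows by expansion from $c^2-r^2=s^2$ and $c(1-\rho^2)=s(1+\rho^2)$.

The first line gives $E_1\le r^2|z_0|^2$, and the second then gives $E_T\le r^2\rho^{2T-2}|z_0|^2$. Since

$$E_T=|e|^2-2(c+\sigma)e^\top z_T+(\mu+\sigma)(L+\sigma)|z_T|^2,$$

this is (3.4). ∎

Write $y_j=x_{jT}$ and $y=(y_1,\dots,y_{M-1})$. For $j<M$, let $\hat J_j(y_{j-1},y_j)$ be the least sum of the stage costs of subproblem $j$ with both ends fixed. Let $\hat J_M(y_{M-1})$ be the optimal cost of the last subproblem, and put $F(y)=\sum_j\hat J_j$. If $Y(p)$ denotes the boundary states produced by the prices $p$, then $J^H=F\circ Y$.

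Let $W$ be block diagonal with blocks $\omega_jI$, where $\omega_j=\max(1,\theta)^{2(M-1-j)}$. Thus $I\preceq W\preceq\Gamma^2I$.

*Lemma 2:* We have $2\mu I\preceq\nabla^2F\preceq2LI$. The map $Y$ is a $C^1$ diffeomorphism. At each point its Jacobian is $-D^{-1}$, where

$$\|D\|\le2(L+\sigma),\qquad \|D^{-1}\|\le\frac{\Gamma}{\mu+\sigma}, \tag{3.6}$$

$$2(c+\sigma)\,z^\top WDz\ge(Dz)^\top W(Dz)\quad\text{for all }z. \tag{3.7}$$

*Proof:* By the implicit function theorem, $\hat J_j$ is $C^2$. Its Hessian form is obtained by summing the Hessian forms of its costs and minimizing over the increments of the free states. Discarding the free-state contributions in the lower bound of (A) gives $\nabla^2\hat J_j\succeq\mu I$. Setting the free increments to zero gives $\nabla^2\hat J_j\preceq LI$. Each $y_j$ occurs in two terms of $F$, which proves the first assertion.

Subproblem $j<M$ determines $y_j$ uniquely through

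$$\nabla_2\hat J_j(y_{j-1},y_j)+\sigma y_j=-p_j.$$

Let $D$ be the Jacobian of the left sides with respect to $y$. It is block lower bidiagonal. Its diagonal blocks $R_j$ have spectra in $[\mu+\sigma,L+\sigma]$, and its subdiagonal blocks $S_j$ have norm at most $L$. This proves the assertions on $Y$ and $\|D\|$.

Now vary the endpoints of subproblem $j$ by $z_0$ and $z_T$. Let $z_i$ be the induced variations of its states, and let $q_i$ be the variation of $\nabla_2\ell$ at its $i$th stage. Differentiating the interior optimality conditions gives (3.3) for a suitable $q_0$, with $e=S_jz_0+R_jz_T$.

Taking $e=0$ in (3.4) yields $\|R_j^{-1}S_j\|\le\theta$. Hence $D=\operatorname{diag}(R_j)(I-Z)$ with $\|Z\|\le\theta$ and $Z^{M-1}=0$, which proves (3.6).

To obtain (3.7), multiply (3.4) for subproblem $j$ by $\omega_j$ and sum. The last terms have a nonnegative sum, because $\omega_j\ge\theta^2\omega_{j+1}$ and $x_0$ is fixed. ∎

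With $\nabla F$ evaluated at $Y(p)$, Lemma 2 gives

$$\nabla f=-D^{-\top}\nabla F,\qquad 4\mu f\le|\nabla F|^2\le4Lf. \tag{3.8}$$

We next show that the gain $\theta$ is attained.

*Lemma 3:* For $n=1$, there are quadratic forms $\lambda_1,\dots,\lambda_T$, with Hessian eigenvalues $\mu$ and $L$, whose fixed-endpoint cost $\hat J$ satisfies

$$\hat J(x,y)+\tfrac\sigma2y^2=\tfrac R2(y-\theta x)^2+\tfrac c2x^2 \tag{3.9}$$

for some $R\ge\mu$.

*Proof:* Set $z_0=1$ and $q_0=-c$. Set $q_i=-sz_i$ for $0<i<T$, and $q_T=-\sigma z_T$. Choose $z_i>0$ so that $E_i=r^2\rho^{2i-2}$ for $1\le i\le T$. Then $z_T=\theta$, and equality holds in (3.5) for every $i$. This means that the vectors

$$r(z_{i-1},z_i)\quad\text{and}\quad(-q_{i-1},q_i)-c(z_{i-1},z_i)$$

have the same length. Let $O_i$ be a reflection of the plane taking the first to the second, and let $\lambda_i$ have Hessian $H_i=cI+rO_i$.

Now (3.3) holds, so $z$ is the optimal path from $1$ to $\theta$, and $\nabla\hat J(1,\theta)=(c,-\sigma\theta)$. The quadratic form $\hat J+\frac\sigma2y^2-\frac c2x^2$ therefore has zero gradient at $(1,\theta)$. It must equal $\frac R2(y-\theta x)^2$, and its $y^2$ coefficient shows that $R\ge\mu$. ∎

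The next lemma is the main construction. The subproblems will depend on a matrix $X$ through rational functions, but all denominators cancel in the high-level cost. Put

$$b_j=\theta^{M-j}-\theta^{j-M},\qquad b=(b_1,\dots,b_{M-1})^\top.$$

*Lemma 4:* Let $\theta>1$. There are a constant $\beta>0$, independent of $M$, and a positive definite matrix $\bar H$ of order $M-1$ with $\|\bar H\|=O(1)$, having the following property. For every $n$, every symmetric $X$ with $0\preceq X\preceq I$, and every $v\in R^n$, some quadratic problem satisfying (A) has

$$J^H(p)=\tfrac12\sum_{j,k}\bar H_{jk}\,p_j^\top p_k+\tfrac\beta2w^\top Xw-v^\top w,\qquad w=\sum_jb_jp_j. \tag{3.10}$$

*Proof:* Take $x_0=0$. First let $n=1$, $X=t\in[0,1]$, and $v=0$. Define

$$a_j=\theta^{j-M}+tb_j=t\theta^{M-j}+(1-t)\theta^{j-M},$$

$$\tau_j=\frac{a_{j-1}}{\theta a_j}\in[\theta^{-2},1],\qquad \gamma_j=\frac{c\tau_j+\sigma}{1+\tau_j}.$$

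In subproblem $j<M$, use the stage costs of Lemma 3, with the first replaced by

$$\lambda_1(\tau_jx,x')+\tfrac12\gamma_j(1-\tau_j^2)x^2. \tag{3.11}$$

This form satisfies (A) if $\mu\le\gamma_j\le L$. Since $\theta>1$, (2.3) gives $\sigma<r<c$, so $\gamma_j\le c$. It also gives

$$r\tau_j\ge r\theta^{-2}\ge\mu L/r\ge\mu.$$

Since $c-\mu=r$, this implies $\gamma_j\ge\mu$. By (3.9),

$$\hat J_j(x,y)=\tfrac R2(y-\theta\tau_jx)^2+\tfrac{c-\sigma}2\tau_jx^2+\tfrac\sigma2(x^2-y^2). \tag{3.12}$$

For the last subproblem, put $V=c\tau_M+\sigma(1-\tau_M)$. The same estimates give $V\in[\mu,L]$. Use $\frac12(Vx^2+\mu x'^2)$ for its first stage, $\frac\mu2(x^2+x'^2)$ for its other stages, and $g_N=\frac\mu2x^2$. Then $\hat J_M(x)=\frac12Vx^2$.

By (3.12), the subproblems respond with $y_j=\theta\tau_jy_{j-1}-p_j/R$. Hence

$$a_jy_j=-\frac1R\sum_{k\le j}a_kp_k.$$

When the costs are summed, the last terms of (3.12) telescope and cancel the term $\frac\sigma2y_{M-1}^2$ in $\hat J_M$. We obtain

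$$J^H(p)=\frac{|p|^2}{2R}+\frac{c-\sigma}{2\theta R^2}\sum_{i=1}^{M-1}\frac{\big(\sum_{k\le i}a_kp_k\big)^2}{a_ia_{i+1}}. \tag{3.13}$$

Direct substitution gives $b_ia_{i+1}-a_ib_{i+1}=\theta-\theta^{-1}$, for every $t$. Since $b_M=0$,

$$\sum_{i=k}^{M-1}\frac{\theta-\theta^{-1}}{a_ia_{i+1}}=\sum_{i=k}^{M-1}\Big(\frac{b_i}{a_i}-\frac{b_{i+1}}{a_{i+1}}\Big)=\frac{b_k}{a_k}.$$

Put $\beta=(c-\sigma)/(R^2(\theta^2-1))$. For $j\le k$, the $(j,k)$ entry of the Hessian of (3.13) is therefore

$$\frac{\delta_{jk}}R+\beta a_jb_k=\Big(\frac{\delta_{jk}}R+\beta\theta^{j-M}b_k\Big)+\beta t\,b_jb_k.$$

Let $\bar H$ be this Hessian at $t=0$. By (3.13), $\bar H\succeq I/R$. The entries of $\bar H-I/R$ lie in $[0,\beta\theta^{-|j-k|}]$, so $\|\bar H\|=O(1)$. This proves (3.10) in the scalar case with $v=0$.

For general $X$, take the direct sum of these scalar problems in an orthonormal eigenbasis of $X$. Finally, adding a linear function of $y_j$ to the first stage of subproblem $j+1$ changes neither (A) nor any subproblem solution. Since $Y$ is a linear isomorphism, such additions produce any prescribed linear term in $J^H$. ∎

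One first-order report on (3.10) can be computed from one product $Xw$. We therefore need a lower bound for matrix-vector algorithms. Such bounds are due to [10] for deterministic algorithms and to [11], [12] for randomized ones. In particular, [12] obtains the optimal order for the relative residual. We include a proof of the version for relative cost, using the hidden random matrix method of [11], [12].

*Lemma 5:* Fix $\zeta\in(0,1)$, an integer $m\ge1$, and $\epsilon<\zeta^{4m+2}$. Put $\Lambda=4\zeta/(1-\zeta)^2$. Let $U$ be a Haar-distributed orthogonal matrix of order $n$, let $v$ be a fixed unit vector, and set

$$X=\tfrac14(2I-U-U^\top),\qquad h(w)=\tfrac12w^\top(I+\Lambda X)w-v^\top w.$$

For any algorithms using $m$ products with $X$, the probability that the output satisfies $h(w)-\min h\le\epsilon(h(0)-\min h)$ tends to zero as $n\to\infty$.

*Proof:* By fixing the random seed for each $n$, we may take the algorithms to be deterministic. We allow them $2m$ products with $U$ or $U^\top$. Here $o(1)$ denotes convergence to zero in probability, with all indices fixed.

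Past products reveal the restriction of $U$ to a subspace $\mathcal D$. Conditionally, $U$ is uniform among the orthogonal matrices with this restriction. We may assume that each query to $U$ is a unit vector orthogonal to $\mathcal D$, and each query to $U^\top$ is a unit vector orthogonal to $U\mathcal D$. The answer is then uniform on the unit sphere of a subspace of bounded codimension. Its projection on any subspace of bounded dimension determined by the past is $o(1)$.

We first show that

$$v^\top U^kv=o(1),\qquad k\ne0. \tag{3.14}$$

It suffices to use induction on $k\ge1$. Reveal $Uv,\dots,U^{k-1}v$. By induction, $U^{k-1}v$ has an $o(1)$ component in $\mathcal D=\operatorname{span}(v,\dots,U^{k-2}v)$. The preceding paragraph applies to its remaining component and proves (3.14).

Let $\mathcal Z_i$ be the span of $v$ and the first $i$ queries and answers. We claim that the projection of $U^kv$ on $\mathcal Z_i$ is $o(1)$ whenever $|k|>i$. For $i=0$ this is (3.14).

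Suppose the claim holds for $i$. The conditional law of $U$ is invariant under conjugation by orthogonal maps fixing $\mathcal Z_i$ pointwise. Thus the component of $U^kv$ orthogonal to $\mathcal Z_i$ is isotropic. For every bounded vector $u$ determined by the first $i$ answers, it follows that

$$u^\top U^kv=o(1),\qquad |k|>i. \tag{3.15}$$

Let $u$ be the next query and $u'=U^{\pm1}u$ its answer. Apply (3.15) to an orthonormal basis of $\mathcal Z_i+\operatorname{span}(u)$. The unit vector $u'$ has an $o(1)$ projection on that space, and

$$u'^\top U^kv=u^\top U^{k\mp1}v=o(1),\qquad |k|>i+1.$$

This proves the claim for $i+1$. Hence (3.15) holds for all $i\le2m$.

Now put $C=(I-\zeta U^\top)/(1-\zeta)$, so that $C^\top C=I+\Lambda X$. Then

$$h(w)-\min h=\tfrac12|Cw-d|^2,\qquad d=C^{-\top}v=(1-\zeta)\sum_{k\ge0}\zeta^kU^kv,$$

and $(1-\zeta)/(1+\zeta)\le|d|\le1$. Any successful output has $|w|\le|Cw|\le2$, so we may assume $|w|\le2$.

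Let $d'=U^{2m+1}d$. By (3.15), $(Cw)^\top d'=w^\top U^{2m+1}v=o(1)$. Also

$$d=(1-\zeta)\sum_{k=0}^{2m}\zeta^kU^kv+\zeta^{2m+1}d'.$$

By (3.14) and the uniform convergence of the series, $d^\top d'=\zeta^{2m+1}|d|^2+o(1)$. The Cauchy–Schwarz inequality now gives $|Cw-d|^2/|d|^2\ge\zeta^{4m+2}-o(1)$. ∎

*Lemma 6:* If $\theta>1$, then $K_{\rm quad}=\Theta(\theta^M\ln(1/\epsilon))$.

*Proof:* For quadratic problems, $\nabla^2J^H=D^{-\top}(\nabla^2F)D^{-1}$. By Lemma 2, its spectrum lies in a known interval whose endpoints have ratio $O(\Gamma^2)$. Chebyshev iteration therefore needs $O(\Gamma\ln(1/\epsilon))$ gradients, and $\Gamma=O(\theta^M)$.

For the lower bound, put

$$\nu=b^\top\bar H^{-1}b\ge b_1^2/\|\bar H\|=\Omega(\theta^{2M}),\qquad \Lambda=\beta\nu.$$

Take the corresponding $\zeta,X,v,h$ from Lemma 5, and apply Lemma 4 to $X$ and $v/\nu$. For fixed $w$, the minimum of the first term of (3.10) is $|w|^2/(2\nu)$. Thus

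$$\min\Big\{J^H(p):\sum_jb_jp_j=w\Big\}=h(w)/\nu,\qquad J^H(0)=h(0)=0.$$

An $\epsilon$-solution of $(P-H)$ therefore gives relative accuracy $\epsilon$ for $h$. Each round can be simulated by one product with $X$. A coordinator that succeeds in $m\ge1$ rounds in every dimension must consequently have $\zeta^{4m+2}\le\epsilon$.

Since $\ln(1/\zeta)=2\operatorname{arsinh}(\Lambda^{-1/2})\le2\Lambda^{-1/2}$, we conclude that

$$6m\ge4m+2\ge\tfrac12\sqrt\Lambda\,\ln(1/\epsilon).\qquad ∎$$

An informed coordinator learns a quadratic problem from a single report. Its lower bound therefore uses nonquadratic costs.

*Lemma 7:* Let $\theta>1$ and $\epsilon\le\mu/(32L)$. Every informed coordinator needs $\Omega(M/\ln M)$ rounds on some scalar problem satisfying (A).

*Proof:* In Lemma 3, replace $H_i$ by $cI+r'O_i$ with $r'<r$. By continuity, $r'$ can be chosen so that

$$\partial_y\hat J+\sigma y=R'(y-\theta'x),\qquad \theta'>1,\quad R'\ge\mu.$$

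Fix $0<\delta\le\min(r-r',\mu/2)$ such that $\vartheta=R'\theta'/(R'+\delta)>1$. Use these stages in every subproblem, with $x_0=0$ and $g_N=\frac\mu2x^2$. Add linear terms as in Lemma 4 so that $F$ is minimized at $\mathbf 1=(1,\dots,1)$.

An adversary will add to the last stage of each subproblem $j<M$ a smooth function $\psi_j(y_j)$, initially zero, with $|\psi_j'|,|\psi_j''|\le\delta$. Assumption (A) is preserved, and

$$R'(y_j-\theta'y_{j-1})+\psi_j'(y_j)+p_j=0,\qquad \frac{\partial y_j}{\partial y_{j-1}}\ge\vartheta. \tag{3.16}$$

Count $p=0$, with $y=0$, as round $0$. If the coordinator uses $m$ rounds, treat its output as round $m+1$. We may assume $m+1\le M$.

Put $d=1/(4M)$. In a round $k\ge1$, call the state $y_j$ *new* if $|y_j|\le2$ and it is at distance at least $d$ from every earlier value of $y_j$. Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]$, with $|\chi'|,|\chi''|\le1$ and $\chi'(0)\ne0$.

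In each round, the adversary computes the trajectory for the current costs. If no state is new, it reports on that trajectory. Otherwise, let $j$ be the first index with a new state, and let $\bar y$ be that state. Before reporting, it adds

$$\xi d^2\chi\big((y_j-\bar y)/d\big),\qquad 0\le\xi\le\delta/M,$$

to $\psi_j$. This addition vanishes near all earlier values of $y_j$, so all earlier trajectories and reports remain valid. There are at most $M$ additions, so the bounds on $\psi_j$ also remain valid.

It remains to choose $\xi$. By (3.16), as $\xi$ varies, $y_j$ covers an interval of length at least

$$\frac{\delta d\,|\chi'(0)|}{M(R'+\delta)}=\Omega(M^{-2}).$$

For $i>j$, the values of $y_j$ leading to $|y_i|\le2$ have measure at most $4\vartheta^{j-i}$. For some integer $l=O(\ln M)$, the sum of these measures over $i\ge j+l$ is smaller than the length of the interval. Choose $\xi$ so that $|y_i|>2$ for all such $i$. The reported trajectory then contains at most $l$ new states.

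In the final problem, $|\nabla F(\mathbf 1)|\le\delta\sqrt{M-1}$. Its minimizer therefore satisfies $|y^*-\mathbf 1|\le\frac14\sqrt{M-1}$, and $f(0)\le L|y^*|^2\le2L(M-1)$. Since $f(p)\ge\mu|Y(p)-y^*|^2$, an $\epsilon$-solution has

$$|Y(p)-\mathbf 1|\le\tfrac12\sqrt{M-1}.$$

At least half of its boundary states thus lie in $[\frac14,\frac74]$.

If $y_j$ is never new, induction shows that in round $k\ge1$ it is at distance less than $kd\le\frac14$ from $\{0\}\cup\{y:|y|\ge2\}$. It then cannot lie in $[\frac14,\frac74]$. Hence $(m+1)l\ge(M-1)/2$. ∎

*Example 1:* Let $\mu=1$, $L=9$, $T=1$, and $\sigma=0$, so that $\theta=4/3$. The stages (3.11) are the reduced costs of the regulator

$$x_j=\tfrac43\tau_jx_{j-1}+u_{j-1},\qquad g_{j-1}=\tfrac52\tau_jx_{j-1}^2+\tfrac9{10}u_{j-1}^2,\qquad \tfrac9{16}\le\tau_j\le1.$$

Rotated direct sums of these problems, with linear cost terms, force order $(4/3)^M\ln(1/\epsilon)$ first-order rounds. Merging the subproblems in pairs gives $\theta=2/3$, and the dependence on $M$ disappears. Keeping $T=1$ and taking any $\sigma>4\sqrt2-5$ also removes it.

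## IV. Coordination Algorithms

Under (A), the gradient of $J^H$ need not be Lipschitz, so the usual analysis of the gradient method does not apply. We use instead the auxiliary vector field

$$G(p)=-W^{-1}\nabla F(Y(p)).$$

There is a number $Q\ge1$, computable from the known parameters, such that $Q=O(\Gamma^2)$ and

$$G\text{ is }Q\text{-Lipschitz},\qquad |G|^2\le Qf,\qquad |\nabla f|^2\le Qf,\qquad G^\top\nabla f\ge f/Q. \tag{4.1}$$

The first three properties follow from Lemma 2 and (3.8). For the last, put $z=D^{-1}W^{-1}\nabla F$ in (3.7). Then

$$G^\top\nabla f=z^\top WDz\ge\frac{\nabla F^\top W^{-1}\nabla F}{2(c+\sigma)}\ge\frac{2\mu f}{(c+\sigma)\Gamma^2}.$$

The third property also shows that $\sqrt f$ is $\frac12\sqrt Q$-Lipschitz.

Our first algorithm is the heavy-ball method [13], with the gradient evaluated at a random point of each step. This sampling device comes from nonsmooth optimization [14], [15]. Start from $p^0=v^0=0$, put $\eta=1/(160Q^4)$, and iterate

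$$\begin{aligned}p^{k+1}&=p^k+\eta v^k,\\ v^{k+1}&=v^k-\eta\big(v^k+\nabla J^H(p^k+\xi_k\eta v^k)\big),\end{aligned} \tag{4.2}$$

where the $\xi_k$ are independent and uniform on $[0,1]$. Each iteration takes one first-order round. The field $G$ is used only in the analysis.

*Lemma 8:* Iteration (4.2) satisfies

$$\mathbb Ef(p^k)\le2\Big(1-\frac1{7680Q^7}\Big)^kf(0).$$

Consequently $K=O(\Gamma^{14}\ln(1/\epsilon))$.

*Proof:* Condition on the current pair $(p,v)$. Mark values at the sampled point by a tilde and values after the step by a plus sign. Let $g$ be the sampled gradient, and put $\mathcal E=f+\frac12|v|^2$. The Lipschitz bound on $\sqrt f$ gives

$$\tilde f\le2\mathcal E,\qquad \tilde f\ge\tfrac12f-\tfrac14|v|^2,\qquad |v+g|^2\le8Q\mathcal E.$$

Uniform sampling gives $f^+-f=\eta\,\mathbb E\,g^\top v$. Hence

$$\mathbb E\mathcal E^+-\mathcal E\le-\eta|v|^2+4Q\eta^2\mathcal E. \tag{4.3}$$

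By (4.1), $|\tilde G^\top v|\le\tilde f/(2Q)+Q^2|v|^2/2$. Therefore

$$\begin{aligned}(G^+)^\top v^+-G^\top v&=(G^+-G)^\top v-\eta\tilde G^\top(g+v)-\eta(G^+-\tilde G)^\top(g+v)\\ &\le\eta Q|v|^2-\frac{\eta\tilde f}{2Q}+\frac{\eta Q^2}2|v|^2+4\eta^2Q^2\mathcal E\\ &\le-\frac{\eta f}{4Q}+2\eta Q^2|v|^2+4\eta^2Q^2\mathcal E.\end{aligned} \tag{4.4}$$

Let $\mathcal V=\mathcal E+G^\top v/(4Q^2)$. Since $|G^\top v|\le\sqrt Q\,\mathcal E$, we have $\frac12\mathcal E\le\mathcal V\le\frac32\mathcal E$. Combining (4.3) and (4.4) gives

$$\mathbb E\mathcal V^+-\mathcal V\le-\frac{\eta\mathcal E}{16Q^3}+5Q\eta^2\mathcal E=-\frac{\eta\mathcal E}{32Q^3}\le-\frac{\mathcal V}{7680Q^7}.$$

Initially $\mathcal V=f(0)$, which proves the estimate. The bound on $K$ follows from Markov's inequality. ∎

An informed coordinator needs no randomization. By the envelope theorem, its report contains

$$\nabla_{y_j}F=\nabla_2\ell_{jT}+\nabla_1\ell_{jT+1},$$

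so it can evaluate $G$ directly.

*Lemma 9:* We have $K_{\rm inf}=O(\min(\Gamma^8,M)\ln(1/\epsilon))$.

*Proof:* For the first bound, replace $p$ by $p-G(p)/(4Q^3)$. At any point $p'$ of this step, $\sqrt{f(p')}\ge\frac78\sqrt{f(p)}$. By (4.1),

$$\nabla f(p')^\top G(p)\ge\frac{\sqrt{f(p')}}Q\Big(\sqrt{f(p')}-\tfrac14\sqrt{f(p)}\Big)\ge\frac{f(p)}{2Q}.$$

Each round therefore multiplies $f$ by at most $1-1/(8Q^4)$.

For the second bound, let $y=Y(p)$, $\Delta=-\nabla F(y)/(2L)$, and $\bar y=y+\Delta$. For $j=1,\dots,M-1$ in turn, repeat the update

$$p_j\leftarrow p_j+(\mu+\sigma)\big(Y_j(p)-\bar y_j\big).$$

Since $\partial Y_j/\partial p_j=-R_j^{-1}$, each repetition multiplies $|Y_j-\bar y_j|$ by at most $1-(\mu+\sigma)/(L+\sigma)$. Thus $O(1)$ repetitions divide it by at least $2+3\theta$, without changing earlier states.

At a fixed price, a subproblem's terminal state is a $\theta$-Lipschitz function of its initial state. The final errors $e_j=|Y_j-\bar y_j|$ therefore satisfy

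$$(2+3\theta)e_j\le|\Delta_j|+\theta|\Delta_{j-1}|+\theta e_{j-1},\qquad \Delta_0=0,\quad e_0=0.$$

Taking Euclidean norms gives $|e|\le|\Delta|/2$. Since $\nabla^2F\preceq2LI$, the cost decreases by at least

$$L|\Delta|^2-L|e|^2\ge\frac{3|\nabla F(y)|^2}{16L}\ge\frac{3\mu}{4L}f.$$

This takes $O(M)$ rounds, and repeating it proves the bound. ∎

## V. Discussion

Linear incentives represent the optimum for every subproblem length. Under (A), whether they can be computed in a horizon-independent number of rounds is decided by the side of $T^*$ on which $T$ lies. When longer subproblems are impractical, (3.2) gives the critical weight of a fixed quadratic incentive.

The exponential difficulty is created by the coordination scheme. Target coordination [2] minimizes $F$ directly, and $F$ has condition number at most $\kappa$ for every $T$. An accelerated gradient method [16] therefore solves the instances of Lemma 4 with $O(\sqrt\kappa\ln(1/\epsilon))$ gradients of $F$. Nonconvexity is not the cause either, since $J^H$ is a strongly convex quadratic on those instances.

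Theorem 1 b) also covers the parallel algorithm of [1], provided that it starts from a consistent trajectory and that its step sizes are preset or chosen from first-order reports. For quadratic costs its prediction of the initial states is exact, so it generates the same prices as the sequential gradient method. Our lower bounds do not cover schemes that assign initial states freely.

The exponential bound requires the state dimension to grow exponentially with $M$, because a quadratic $J^H$ is determined by $n(M-1)+1$ first-order reports. We do not know whether nonquadratic costs give an exponential bound in fixed dimension. The exponent 14 in Theorem 1 a) has not been optimized. The exact order at $\theta=1$ and the logarithmic gap in Theorem 2 also remain open.
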